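# Oracle step sizes come late in sparse coding

Claude

*Autonomous unpublished manuscript*

## Abstract

The Iterative Shrinkage-Thresholding Algorithm (ISTA) can take larger steps when its iterates are sparse. Oracle-ISTA does so whenever the step activates no new atom, and it has a better rate than ISTA once the support of the solution is identified. In this paper, we determine when this gain begins, for an $n\times m$ Gaussian dictionary with $m$ proportional to $n$ and an independent Gaussian input. We show that Oracle-ISTA coincides with ISTA for $(c+o(1))\log n$ iterations, with an explicit constant $c$. Both algorithms identify the support after $(c+o(1))\log n$ iterations, with the same constant. The first large step is taken when the relative error in the objective is $n^{-2+o(1)}$, so the oracle saves no iteration at any coarser accuracy. Finally, a small change to the oracle, or an unfolded network with two step sizes, divides the identification time by a factor almost linear in $m/n$.

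## 1 Introduction

Sparse codes are usually computed by first-order methods, whose speed depends on the step sizes they can afford. Given an input $x\in\mathbb R^n$, a dictionary $D\in\mathbb R^{n\times m}$ and $\lambda>0$, the Lasso (Tibshirani, 1996) defines the code
$$z^*\in\arg\min_z F(z),\qquad F(z)=\tfrac12\|x-Dz\|^2+\lambda\|z\|_1 .$$
Proximal gradient descent starts at $z^0=0$ and repeats
$$z^{t+1}=\psi_{\alpha_t}(z^t),\qquad \psi_\alpha(z)=\mathrm{ST}\big(z+\alpha D^\top(x-Dz),\,\alpha\lambda\big),\tag{1}$$
where $\mathrm{ST}$ is soft-thresholding. ISTA (Daubechies et al., 2004) is the choice $\alpha_t=1/L$, with $L=\|D\|^2$.

After a finite time $T^*$, the iterates have the support $S^*$ of $z^*$ (Hale et al., 2008). From then on, only the atoms in $S^*$ matter. Ablin et al. (2019) exploit sparsity with Oracle-ISTA (OISTA). It tries the step $1/L_S$, where $S$ is the current support and $L_S=\|D_S\|^2$, and keeps it if no new atom is activated. Their Proposition 3.2 replaces $L$ by $L_{S^*}$ in the convergence rates for $t\ge T^*$. Their Proposition 3.4 indicates that this gain is large for overcomplete Gaussian dictionaries. These results motivate their Step-LISTA (SLISTA) network, which learns the steps in (1). They leave open how large $T^*$ is, and whether the restriction $t\ge T^*$ can be removed.

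Earlier work on $T^*$ gives upper bounds in terms of the initial distance and the degeneracy of the problem (Liang et al., 2017; Nutini et al., 2019; Sun et al., 2019). Chaudhry et al. (2026) bound the rates before and after identification through restricted Hoffman constants. For Gaussian dictionaries, exact asymptotics describe the solution (Bayati and Montanari, 2012; Miolane and Montanari, 2021) and any fixed number of iterations (Celentano et al., 2020). They concern averages over coordinates, whereas a single atom can block the oracle or delay identification. We know of no earlier asymptotic equivalent for the identification time of ISTA on a random dictionary.

In this article, we answer both questions in the Gaussian setting. Let $\gamma=m/n$, and let $\rho$ be the limit of $|S^*|/n$. In Section 3, we show that the time of the first large step of OISTA, and the identification times of OISTA and ISTA, are all equal to
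$$(1+o(1))\,\frac{\log n}{\log(1/q_\infty)},\qquad q_\infty=1-\Big(\frac{1-\sqrt\rho}{1+\sqrt\gamma}\Big)^2 .\tag{2}$$
The restriction $t\ge T^*$ is therefore sharp to first order on typical problems. In Section 4, we show that the delay comes from the acceptance test, and that other step sizes gain a factor at least $\gamma/(5+2\log\gamma)$ when $\gamma\ge1$.

The proofs borrow four techniques:

- Gaussian conditioning (Bolthausen, 2014; Bayati and Montanari, 2011);
- Kac–Rice conditioning on a minimizer (Celentano et al., 2023; Asgari et al., 2025);
- leave-one-out trajectories (Ma et al., 2020);
- the low numerical rank of Krylov matrices (Beckermann and Townsend, 2017).

## 2 Notation and Framework

**Notation.** We write $F^*=F(z^*)$, $k=|S^*|$, $A=D_{S^*}$, $r^*=x-Dz^*$ and $p=D^\top r^*$. Superscripts on vectors are iteration indices:
$$r^t=x-Dz^t,\qquad e^t=z^t-z^*,\qquad w^t=De^t=r^*-r^t .$$
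We set $H_U=D_U^\top D_U$, $M_\alpha=\mathrm{Id}-\alpha D^\top D$ and $L_\emptyset=L$. The projectors on a subspace $V$ and on its orthogonal complement are $P_V$ and $P_V^\perp$. The time $T^*$ is the smallest $T$ such that $\operatorname{supp}z^t=S^*$ for all $t\ge T$.

Throughout, $\ell=\log n$ and $h=\log\log n$. The positive constants $c,C$ do not depend on $n$ and may change from line to line. "With high probability" (w.h.p.) means with probability tending to one.

**Framework.** The optimality conditions read $|p_j|\le\lambda$ for all $j$, and $p_j=\lambda\operatorname{sign}z^*_j$ on $S^*$. All results are stated under the following assumption, which makes $z^*$ almost surely unique.

**Assumption 2.1** (Gaussian setting). *The entries of $D$ are i.i.d. $\mathcal N(0,1/n)$, and $x\sim\mathcal N(0,\mathrm{Id}_n)$ is independent of $D$. The parameters $\gamma=m/n>0$ and $\lambda>0$ are fixed, and $n\to\infty$.*

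**Lemma 2.2** (Miolane and Montanari, 2021, Proposition 3.1 and Theorems 3.1, 3.2, F.1, with zero signal). *Let $Z\sim\mathcal N(0,1)$. There are $\tau>1$, $\kappa>0$ and $\rho\in(0,1)$ such that*
$$\tau^2=1+\gamma\tau^2\,\mathbb E\,\mathrm{ST}(Z,\kappa)^2,\qquad \rho=\gamma\,\mathbb P(|Z|>\kappa),\qquad\lambda=\kappa\tau(1-\rho).$$
*In probability, $k/n\to\rho$ and $\|r^*\|^2/n\to\tau^2(1-\rho)^2$. The empirical law of the entries of $z^*$ converges in probability, in 2-Wasserstein distance, to the law of $\tau\,\mathrm{ST}(Z,\kappa)$.*

Recall also that $L\to L_\infty=(1+\sqrt\gamma)^2$. We set
$$\mu=(1-\sqrt\rho)^2,\qquad \mu_n=(1-\sqrt{k/n})^2,\qquad q_n=1-\mu_n/L,$$
so that $q_n\to q_\infty$.

**Definition 2.3** (Margin). *The margin of atom $j$ is $\Delta_j=|z_j^*|$ if $j\in S^*$, and $\Delta_j=\lambda-|p_j|$ otherwise.*

## 3 The first large step of Oracle-ISTA

If $z_j^t=0$, then $\psi_\alpha(z^t)_j=\alpha\,\mathrm{ST}(D_j^\top r^t,\lambda)$. The set of entering atoms thus does not depend on the step, and the test of OISTA reads
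$$|D_j^\top r^t|\le\lambda\quad\text{for all }j\notin S=\operatorname{supp}z^t.\tag{$\star$}$$
OISTA uses $\alpha_t=1/L_S$ when $(\star)$ holds, and $\alpha_t=1/L$ otherwise. Let $T^\circ$ be the first time at which $(\star)$ holds. ISTA and OISTA share the iterates $z^0,\dots,z^{T^\circ}$, and $T^\circ\le T^*$ for both algorithms.

**Upper bound.** The initial error is of order $\sqrt n$, and the smallest margin is of order $1/n$. Waiting until $\|e^t\|$ falls below every margin would give $3/2$ times the value (2). The next result is sharper because it follows each coordinate separately.

**Proposition 3.1** (Support identification). *W.h.p., ISTA and OISTA satisfy*
$$T^*\le\frac{\ell+8h}{\log(1/q_n)},\qquad F(z^t)-F^*\le Cn\,q_n^{2t}\quad\text{for }t\le\ell^2 .$$

*Sketch of proof (full proof in Appendix B).* After a bounded time, each step contracts by $q_n$, up to summable errors. We compare the run with the run that omits atom $j$, corrected by its linear response to that atom. This shows that atom $j$ has its final sign as soon as $\Delta_j>\ell^5q_n^t$. ∎

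**Lower bound.** The main difficulty is to show that some atom enters at every single iteration, until almost none is left undecided.

**Proposition 3.2** (A new atom at every iteration). *W.h.p., ISTA has the following two properties.*

*(i) For every $t\le(\ell-h^{13})/\log(1/q_n)$, the support of $z^{t+1}$ contains an atom that belongs to no earlier support.*

*(ii) For every $t\le2\ell/\log(1/q_n)$, we have $F(z^t)-F^*\ge n\,q_n^{2t}\exp(-h^6)$.*

*Sketch of proof (full proof in Appendix C).* Given the atoms used so far, the others are independent truncated Gaussian vectors. We must bound from below the probability that a Gaussian atom $g$ first satisfies $|\langle g,r^s\rangle|>\lambda$ at time $s=t$. We prove three facts on the path of residuals. Its affine hull is far from the origin. It approaches $r^*$ from one side of a hyperplane. Its normalized secants lie near a space of dimension $O(h^7)$. Together they give a probability at least $q_n^t\exp(-Ch^{12})$. ∎

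The two bounds match, which gives our main result.

**Theorem 3.3.** *For every $\gamma>0$ and $\lambda>0$, w.h.p., both ISTA and OISTA satisfy*
$$\frac{\log n-(\log\log n)^{13}}{\log(1/q_n)}\;\le\;T^\circ\;\le\;T^*\;\le\;\frac{\log n+8\log\log n}{\log(1/q_n)} .$$
*At the first large step of OISTA,*
$$\frac{F(z^{T^\circ})-F^*}{F(0)-F^*}=n^{-2+o(1)} .$$

*Proof.* By Proposition 3.2(i) and induction, $(\star)$ fails and OISTA follows ISTA up to the stated lower bound. Proposition 3.1 bounds $T^*$. Hence $q_n^{T^\circ}=n^{-1+o(1)}$. The two bounds on the objective give $F(z^{T^\circ})-F^*=n^{-1+o(1)}$ and $F(0)-F^*=n^{1+o(1)}$. ∎

**Quantification of the speed-up.** For a fixed $a>0$, let $N(a)$ be the first $t$ such that $F(z^t)-F^*\le n^{-a}(F(0)-F^*)$.

**Corollary 3.4.** *If $a<2$, then w.h.p. $N_{\rm OISTA}(a)=N_{\rm ISTA}(a)=(a/2+o(1))\,\ell/\log(1/q_\infty)$. For every $a>0$, w.h.p.,*
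$$N_{\rm ISTA}(a)/N_{\rm OISTA}(a)\le\max(1,a/2)+o(1).$$

*Proof.* Proposition 3.1 gives $N_{\rm ISTA}(a)\le(a/2+o(1))\,\ell/\log(1/q_\infty)$. For $a<2$, Proposition 3.2(ii) gives the matching lower bound, and this time precedes $T^\circ$. For $a\ge2$, use $N_{\rm OISTA}(a)\ge N_{\rm OISTA}(a')$ and let $a'\uparrow2$. ∎

This ceiling on the speed-up holds however large $L/L_{S^*}$ is.

## 4 Taking large steps earlier

**Look-ahead oracle.** The entering atoms are known before the step is chosen, so they can be included in the Lipschitz constant. Define
$$S^+(z)=\operatorname{supp}z\cup\{j:|D_j^\top(x-Dz)|>\lambda\},\qquad \alpha_t=1/L_{S^+(z^t)} .$$
The increment $z^{t+1}-z^t$ is supported on $S^+(z^t)$, so this step always decreases $F$. Steps adapted to a changing support also appear in normalized hard thresholding (Blumensath and Davies, 2010).

**A network with two step sizes.** Set
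$$\Lambda=(1+\sqrt\rho)^2+\rho\kappa^2,\qquad q_+=1-\mu/\Lambda .$$
Consider the SLISTA network that uses the step $1/(2L_\infty)$ in its first $t_0$ layers and $1/\Lambda$ afterwards. It needs no oracle.

Mills' inequality gives $(1+\kappa^2)\mathbb P(|Z|>\kappa)\le\mathbb E[Z^2;|Z|>\kappa]<1$. Thus $\rho+\rho\kappa^2<\gamma$, and $\Lambda<L_\infty$.

**Theorem 4.1.** *There is $t_0$, depending only on $(\gamma,\lambda)$, such that w.h.p. the look-ahead oracle and the network above both satisfy*
$$T^*\le(1+o(1))\frac{\log n}{\log(1/q_+)},\qquad N(a)\le\Big(\frac a2+o(1)\Big)\frac{\log n}{\log(1/q_+)} .$$
*They identify the support, and reach any accuracy $n^{-a}$ with $a<2$, faster than OISTA by a factor at least $L_\infty/\Lambda-o(1)$. For $\gamma\ge1$ and every $\lambda$, we have $L_\infty/\Lambda\ge\gamma/(5+2\log\gamma)$.*

*Sketch of proof (full proof in Appendix B).* On supports close to $S^*$, the spectrum of the Gram matrix lies in $[\mu,\Lambda]$, up to small errors. The argument of Proposition 3.1 is uniform over step sequences, and applies with the rate $q_+$. ∎

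**Example.** The table evaluates the limiting constants from their formulas.

| $\gamma$ | $\rho$ | limit of $T^*/\log n$ for ISTA and OISTA | bound of Theorem 4.1 |
|---|---|---|---|
| 4 | 0.1 | 19 | 4.3 |
| 4 | 0.4 | 66 | 27 |
| 100 | 0.1 | 258 | 5.5 |
| 100 | 0.5 | 1410 | 79 |

## 5 Conclusion

We determined the identification time of ISTA on Gaussian dictionaries, and showed that Oracle-ISTA takes no large step until a fraction $1-o(1)$ of this time has elapsed. Its improved rate therefore cannot be extended to the earlier iterations. Large steps do help in that phase, provided that they allow atoms to enter.

The results are asymptotic, and the remainder terms are not optimized. They concern inputs independent of a dictionary with i.i.d. entries. Planted signals and exactly normalized columns are not covered by the proofs.

## References

- P. Ablin, T. Moreau, M. Massias and A. Gramfort. Learning step sizes for unfolded sparse coding. arXiv:1905.11071, 2019.
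- K. Asgari, A. Montanari and B. Saeed. Local minima of the empirical risk in high dimension: general theorems and convex examples. arXiv:2502.01953, 2025.
- M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory*, 2011.
- M. Bayati and A. Montanari. The LASSO risk for Gaussian matrices. *IEEE Trans. Inf. Theory*, 2012.
- A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2009.
- B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.*, 2017.
- T. Blumensath and M. Davies. Normalized iterative hard thresholding: guaranteed stability and performance. *IEEE J. Sel. Top. Signal Process.*, 2010.
- E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.
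- M. Celentano, Z. Fan and S. Mei. Local convexity of the TAP free energy and AMP convergence for $\mathbb Z_2$-synchronization. *Ann. Statist.*, 2023.
- M. Celentano, A. Montanari and Y. Wu. The estimation error of general first order methods. *COLT*, 2020.
- F. Chaudhry, A. Monod and K. Yano. Trajectory-restricted optimization conditions and geometry-aware linear convergence. arXiv:2604.17067, 2026.
- I. Daubechies, M. Defrise and C. De Mol. An iterative thresholding algorithm for linear inverse problems with a sparsity constraint. *Comm. Pure Appl. Math.*, 2004.
- K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- F. Götze and A. Tikhomirov. Rate of convergence in probability to the Marchenko–Pastur law. *Bernoulli*, 2004.
- E. Hale, W. Yin and Y. Zhang. Fixed-point continuation for $\ell_1$-minimization: methodology and convergence. *SIAM J. Optim.*, 2008.
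- J. Liang, J. Fadili and G. Peyré. Activity identification and local linear convergence of forward–backward-type methods. *SIAM J. Optim.*, 2017.
- C. Ma, K. Wang, Y. Chi and Y. Chen. Implicit regularization in nonconvex statistical estimation. *Found. Comput. Math.*, 2020.
- L. Miolane and A. Montanari. The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning. *Ann. Statist.*, 2021. Numbering as in arXiv:1811.01212.
- J. Nutini, M. Schmidt and W. Hare. "Active-set complexity" of proximal gradient: how long does it take to find the sparsity pattern? *Optim. Lett.*, 2019.
- Y. Sun, H. Jeong, J. Nutini and M. Schmidt. Are we there yet? Manifold identification of gradient-related proximal methods. *AISTATS*, 2019.
- C. Thrampoulidis, S. Oymak and B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. *COLT*, 2015.
- R. Tibshirani. Regression shrinkage and selection via the lasso. *J. R. Stat. Soc. B*, 1996.

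## A The dictionary near the Lasso solution

We use the following facts on an $a\times b$ matrix $G$ with i.i.d. $\mathcal N(0,1/n)$ entries.

- **(F1)** Except with probability $2\exp(-n\varepsilon^2/2)$, every unit vector $v$ satisfies $\big|\,\|Gv\|-\sqrt{a/n}\,\big|\le\sqrt{b/n}+\varepsilon$ (Davidson and Szarek, 2001).
- **(F2)** For a compact set $\mathcal T$ and independent standard Gaussian vectors $g\in\mathbb R^a$, $g'\in\mathbb R^b$, Gordon's inequality (see Thrampoulidis et al., 2015) states that
$$\mathbb P\big(\min_{v\in\mathcal T}\|Gv\|<s\big)\le2\,\mathbb P\big(\min_{v\in\mathcal T}\{\|g\|\|v\|+\langle g',v\rangle\}\le s\sqrt n\big).$$
- **(F3)** If $a=n$ and $b/n$ stays in a compact subset of $(0,1)$, the Kolmogorov distance between the spectral law of $G^\top G$ and the Marchenko–Pastur law of ratio $b/n$ is $O(n^{-c})$ in probability (Götze and Tikhomirov, 2004).
- **(F4)** Given adaptively chosen products $Gv$ and $G^\top u$, whose arguments span $V$ and $W$, the matrix $P_W^\perp GP_V^\perp$ has the law of $P_W^\perp G'P_V^\perp$ for an independent copy $G'$ (Bayati and Montanari, 2011).

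W.h.p., $F(0)\le n$ and $1/2\le\|D_j\|^2\le2$ for all $j$. All steps considered in the paper then lie in $I=[\alpha_{\min},2]$, with $\alpha_{\min}=1/(2L_\infty)$.

### A.1 Conditional law

Freeze $(x,z^*,r^*,p)$. Let $\mathbb P_0$ be the Gaussian law of $D$ conditioned on the linear constraints $Dz^*=x-r^*$ and $D^\top r^*=p$. Under $\mathbb P_0$,
$$D=\frac{r^*p^\top}{\|r^*\|^2}+\beta\hat z^\top+P_{r^*}^\perp GP_{z^*}^\perp,\qquad \hat z=\frac{z^*}{\|z^*\|},\quad\beta=\frac{P^\perp_{r^*}x}{\|z^*\|}.\tag{3}$$

**Lemma A.1.** *When $3\le k\le(1+\rho)n/2$, every event $\mathcal E$ satisfies $\mathbb P(\mathcal E\mid x,z^*,r^*,p)\le C\,\mathbb P_0(\mathcal E)^{1/2}$.*

*Proof.* Fix $x$, a support $S$ and signs $s$. For $A=D_S$, let $(z,r)$ solve $Az+r=x$ and $A^\top r=\lambda s$. The Lasso has support $S$ and signs $s$ exactly when $\operatorname{sign}z=s$ and $|D_j^\top r|\le\lambda$ for $j\notin S$. This event depends only on $(z,r,D^\top r)$. Given $A$ and $D^\top r$, the vectors $P_r^\perp D_j$, $j\notin S$, are independent Gaussians. It remains to find the law of a Gaussian $A$ given $(z,r)$.

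The map $A\mapsto(z,r)$ takes values in the hypersurface $\langle r,x-r\rangle=\lambda\langle s,z\rangle$. Its differential solves
$$\mathsf M(dz,dr)=-(dA\,z,\ dA^\top r),\qquad \mathsf M(dz,dr)=(A\,dz+dr,\ A^\top dr),$$
and $|\det\mathsf M|=\det(A^\top A)$. The map $dA\mapsto(dA\,z,dA^\top r)$ depends only on $(z,r)$. Its range is the hyperplane normal to $\mathsf n=(r,-z)$. On this hyperplane, $\mathsf M^{-1}$ multiplies volumes by $\|\mathsf M^\top\mathsf n\|/(\|\mathsf n\|\,|\det\mathsf M|)$, and $\mathsf M^\top\mathsf n=(\lambda s,2r-x)$ also depends only on $(z,r)$. By the coarea formula, the conditional law of $D$ has density proportional to $X=\det(A^\top A)$ with respect to $\mathbb P_0$.

By Cauchy–Schwarz, it suffices to show $\mathbb E_0X^2\le C(\mathbb E_0X)^2$. Take an orthonormal basis $(b_i)$ of $\mathbb R^k$ with $z,s\in\operatorname{span}(b_1,b_2)$. By (3), the vectors $Ab_i$, $i\ge3$, are i.i.d. $\mathcal N(0,P_r^\perp/n)$ and independent of $(Ab_1,Ab_2)$. Given the previous vectors, $n$ times the squared distance of $Ab_i$ to their span lies stochastically between $\chi^2_{n-i}$ and $\chi^2_{n-i+1}$.

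The Gram determinant $X_2$ of $(Ab_1,Ab_2)$ is a sum of squares of Gaussian polynomials of degree at most two. Hypercontractivity gives $\mathbb E_0X_2^2\le81(\mathbb E_0X_2)^2$. Hence
$$\frac{\mathbb E_0X^2}{(\mathbb E_0X)^2}\le81\prod_{i=3}^k\frac{(n-i+1)(n-i+3)}{(n-i)^2}\le C.\qquad∎$$

### A.2 Spectrum

**Lemma A.2.** *W.h.p., the following hold.*

*(i) For all $\delta\ge n^{-1/2}$ and all nonempty $U$ with $|U\triangle S^*|\le\delta n$, the smallest eigenvalue of $D_U^\top P_{r^*}^\perp D_U$ is at least $\mu_n-C\delta^{1/3}$. The largest is within $C\delta^{1/3}+o(1)$ of $(1+\sqrt\rho)^2$.*

*(ii) The matrix $A^\top A$ has at least $2n/\ell^4$ eigenvalues in $[\mu_n,\mu_n+\ell^{-2}]$.*

*Proof.* Let $u=1-\tau^{-2}=\gamma\,\mathbb E\,\mathrm{ST}(Z,\kappa)^2$. Stein's identity $\mathbb E[Z\,\mathrm{ST}(Z,\kappa)]=\mathbb P(|Z|>\kappa)$ gives $\gamma\kappa\,\mathbb E|\mathrm{ST}(Z,\kappa)|=\rho-u$, so $0<u<\rho$. Since $\langle x,r^*\rangle=\|r^*\|^2+\lambda\|z^*\|_1$, Lemma 2.2 yields
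$$\langle x,r^*\rangle/n\to1-\rho,\qquad\|P_{r^*}^\perp x\|^2/n\to u,\qquad\|z^*\|^2/n\to\tau^2u .$$
So $u_n=1-\|\beta\|^2$ tends to $u$, and w.h.p. $0<u_n<\sqrt{k/n}$. By Lemma A.1, we may work under $\mathbb P_0$.

By (3), both $A$ and $P^\perp_{r^*}A$ differ from a Gaussian matrix by rank at most two. The Marchenko–Pastur law gives mass of order $\eta^{3/2}$ to an interval of length $\eta$ at either edge. Thus (F3) proves (ii). With interlacing applied to $U\cap S^*$, it also proves the lower bound on the largest eigenvalue in (i).

For the other two bounds, we may assume that $U\supset S^*$ and that $\delta$ is small. Identify $(r^*)^\perp$ with $\mathbb R^{n-1}$. The law of the Gram matrix of $P_{r^*}^\perp D=\beta\hat z^\top+GP_{z^*}^\perp$ depends on $\beta$ only through its norm. We may therefore replace $\beta$ by $\|\beta\|G\hat z/\|G\hat z\|$, and then by $\|\beta\|G\hat z$, at a cost $O_P(n^{-1/2})$ in operator norm. The columns in $U$ now form $G_UR$, with $R=\mathrm{Id}-(1-\|\beta\|)\hat z\hat z^\top$. Since $\|R\|\le1$, (F1) bounds the largest singular value.

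For a unit vector $v$ with $y=\|P_{\hat z}^\perp v\|$, concavity of the square root gives
$$\|Rv\|-y\sqrt{k/n}=\sqrt{1-u_n+u_ny^2}-y\sqrt{k/n}\ge1-u_n(1-y)-y\sqrt{k/n}\ge1-\sqrt{k/n}.$$
Moreover $\langle g',Rv\rangle\ge-|\langle g',\hat z\rangle|-y\|g'\|$. By (F2), the smallest singular value is at least $1-\sqrt{k/n}-\sqrt\delta-\varepsilon$, except with probability $C\exp(-cn\varepsilon^2)$. Take $\varepsilon=C\delta^{1/3}$, and sum over the $\exp(Cn\delta\log(1/\delta))$ sets $U$ and over the integer values of $\delta n$. ∎

### A.3 Margins

Let $z^{[j]}$ minimize $F$ under the constraint $z_j=0$. Let $r^{[j]}$ be its residual, and set $\xi_j=\mathrm{ST}(D_j^\top r^{[j]},\lambda)$. Part (ii) below follows the stability arguments of Bayati and Montanari (2012) and Miolane and Montanari (2021).

**Lemma A.3.** *W.h.p., the following hold.*

*(i) For all $\delta>0$, $\#\{j\notin S^*:\Delta_j\le\delta\}\le C\delta n+n^{3/4}$.*

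*(ii) If $F(z)\le F(0)$, then $\|z-z^*\|^2\le C(F(z)-F^*)$.*

*(iii) For $j\notin S^*$, $z^{[j]}=z^*$ and $\xi_j=0$. For $j\in S^*$, $\xi_j$ has the sign of $z_j^*$, and*
$$c|\xi_j|\le\Delta_j\le\|z^{[j]}-z^*\|\le C|\xi_j|\le C\ell .$$

*(iv) We have $\min_j\Delta_j\ge c/(n\ell)$, and $\#\{j:\Delta_j\le\delta\}\le C\ell^2\delta n$ for all $\delta>0$.*

*Proof.* (i) Given $(x,S^*,A)$, the $p_j$ with $j\notin S^*$ are i.i.d. $\mathcal N(0,\|r^*\|^2/n)$ variables conditioned on $[-\lambda,\lambda]$. Their density is bounded. Apply the Dvoretzky–Kiefer–Wolfowitz inequality.

(ii) Let $e=z-z^*$ and $\phi=F(z)-F^*\le n$. Then
$$\phi=\tfrac12\|De\|^2+\sum_j(\lambda|z_j|-p_jz_j)\ge\tfrac12\|De\|^2+\sum_{j\notin S^*}\Delta_j|e_j| .$$
Fix a small $\delta$. From $\{j\notin S^*:\Delta_j>\delta\}$, remove the $\lceil\delta n\rceil$ indices with largest $|e_j|$, and call the rest $Q$. Then $\|e_Q\|\le\phi/(\delta^{3/2}\sqrt n)\le C\sqrt\phi$. By (i), Lemma A.2 applies to the complement $U$ of $Q$. Hence $c\|e_U\|\le\|De\|+C\|e_Q\|\le C\sqrt\phi$.

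(iii) The case $j\notin S^*$ is immediate, so let $j\in S^*$. At $z^{[j]}$, the function $F$ has a subgradient whose only nonzero entry is $-\xi_j$, in position $j$. So $0<F(z^{[j]})-F^*\le\xi_jz_j^*$. This gives the sign, and with (ii) it gives $\|z^{[j]}-z^*\|\le C|\xi_j|$.

The vectors $r^{[j]}$ and $r^*$ are the projections of $x$ and $x-z_j^*D_j$ on the convex set $\{r:|D_i^\top r|\le\lambda\text{ for }i\ne j\}$. Hence $|\xi_j|\le|D_j^\top(r^{[j]}-r^*)|\le2|z_j^*|$. Finally, $D_j$ is independent of $r^{[j]}$ and $\|r^{[j]}\|\le\|x\|$, so w.h.p. $\max_j|\xi_j|\le\ell$.

(iv) By (iii), $\Delta_j\ge c\Delta_j'$, where $\Delta_j'=\big||D_j^\top r^{[j]}|-\lambda\big|$. A centered Gaussian density is at most $C/\lambda$ outside $[-\lambda/2,\lambda/2]$, whatever its variance. So $\mathbb P(\Delta_j'\le\delta)\le C\delta$. Use a union bound at $\delta=1/(n\ell)$, and Markov's inequality at the $O(\ell)$ dyadic scales between this value and $1$. ∎

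### A.4 Local contraction

Define
$$\mathcal B(\varepsilon)=\{z:\ \|z-z^*\|\le\varepsilon\sqrt n,\ \ |\operatorname{supp}z\setminus S^*|\le\sqrt\varepsilon\,n\}.$$

**Lemma A.4.** *W.h.p., the following hold for all $\varepsilon\in[n^{-1/4},1]$ and $\alpha\in I$.*

*(i) If $\|z-z^*\|\le\varepsilon\sqrt n$, at most $C\varepsilon^{2/3}n$ indices $j\notin S^*$ satisfy $\psi_\alpha(z)_j\neq0$ or $|D_j^\top(x-Dz)|>\lambda$.*

*(ii) The Lipschitz constant of $\psi_\alpha$ on $\mathcal B(\varepsilon)$ is at most the maximum of $\|\mathrm{Id}-\alpha H_U\|$ over $U\supset S^*$ with $|U\setminus S^*|\le C\sqrt\varepsilon\,n$.*

*Proof.* (i) At such an index, $M_\alpha(z-z^*)$ or $D^\top D(z-z^*)$ has an entry of modulus at least $c\Delta_j$. Both vectors have norm at most $C\varepsilon\sqrt n$. Count the indices with $\Delta_j\le\varepsilon^{2/3}$ by Lemma A.3(i), and the others by Chebyshev's inequality.

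(ii) Let $U$ be the union of $S^*$ and of the supports of $z,z',\psi_\alpha(z),\psi_\alpha(z')$. Soft-thresholding is 1-Lipschitz in each coordinate, so $\|\psi_\alpha(z)-\psi_\alpha(z')\|\le\|(\mathrm{Id}-\alpha H_U)(z-z')_U\|$. ∎

## B Proofs of Proposition 3.1 and Theorem 4.1

### B.1 Rates

Fix in this order a large constant $C_0$, a small $\eta>0$, a small $\varepsilon_0>0$ and a large $t_0$. Say that a run (1) with steps in $I$ has *rate* $q\in[\eta,1-\eta]$ if:

- $\|e^t\|\le\varepsilon_0\sqrt n/2$ for $t=t_0-1$ and $t=t_0$;
- for $t\ge t_0$ and $n^{-1/4}\le\varepsilon\le9\varepsilon_0$, the map $\psi_{\alpha_t}$ is $(q+C_0\varepsilon^{1/6})$-Lipschitz on $\mathcal B(\varepsilon)$.

**Lemma B.1.** *W.h.p., every constant step $\alpha\in[\alpha_{\min},1/L]$ has rate $1-\alpha\mu_n$, and OISTA has rate $q_n$. The look-ahead oracle has rate $q_++\eta$, and the network of Section 4 has rate $1-\mu_n/\Lambda$.*

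*Proof.* All these steps, except possibly those of the network after time $t_0$, satisfy $\alpha_t\|D(z^{t+1}-z^t)\|^2\le\|z^{t+1}-z^t\|^2$. Under this condition, $F(z^t)$ and $\|e^t\|$ are nonincreasing, and $F(z^t)-F^*\le\|z^*\|^2/(2\alpha_{\min}t)$ (Beck and Teboulle, 2009, proof of Theorem 3.1). Lemmas A.3(ii) and A.4(i) give the first requirement. For the two oracles, they also give $z^t\in\mathcal B(\varepsilon_0)$ for all $t\ge t_0$.

For steps $\alpha\le1/L$, the second requirement follows from Lemmas A.2(i) and A.4(ii). For the larger steps, write
$$H_U=D_U^\top P^\perp_{r^*}D_U+p_Up_U^\top/\|r^*\|^2 .$$
The rest of this proof holds up to errors that vanish as $n\to\infty$ and then $\varepsilon_0\to0$. If $|U\triangle S^*|/n$ is small, then $\|p_U\|^2/\|r^*\|^2=\rho\kappa^2$, since $|p_j|\le\lambda$ with equality on $S^*$. By Lemma A.2, the spectrum of $H_U$ lies in $[\mu,\Lambda]$. For the step $1/\Lambda$, the norm of $\mathrm{Id}-H_U/\Lambda$ is thus set by the smallest eigenvalue, which gives the rate of the network.

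The same decomposition gives
$$L_U\ge\max\{(1+\sqrt\rho)^2,\ \mu+\rho\kappa^2\}\ge(\Lambda+\mu)/2 .$$
For $z\in\mathcal B(\varepsilon_0)$, the set $S^+(z)\setminus S^*$ is small by Lemma A.4(i). The set $S^*\setminus S^+(z)$ has at most $\varepsilon_0n+\#\{j:0<|z_j^*|\le\sqrt{\varepsilon_0}\}$ elements, which is a small fraction of $n$ by Lemma 2.2. So $\alpha=1/L_{S^+(z)}$ lies in $[1/\Lambda,2/(\Lambda+\mu)]$, and $\|\mathrm{Id}-\alpha H_U\|\le q_+$. This proves the claim for the look-ahead oracle.

The large steps of OISTA have the same form, since $(\star)$ means $S^+(z^t)=\operatorname{supp}z^t$. As $\Lambda<L_\infty$, we have $q_++\eta<q_n$ for small $\eta$. ∎

For a run of rate $q$, put
$$\epsilon_t=\max\big\{\varepsilon_0\big(\tfrac{1+q}2\big)^{t-t_0},\,n^{-1/4}\big\},\qquad\bar T=\lceil2\ell/\log(1/q)\rceil .$$
The Lipschitz bound and Lemma A.4(i) give the following invariance for $t\ge t_0$.

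> **(Inv)** If $y\in\mathcal B(\epsilon_t)$, then $\psi_{\alpha_t}(y)\in\mathcal B(\epsilon_{t+1})$. This remains true after setting to zero one entry of modulus at most $n^{1/5}$.

Let $\chi_t$ be the Lipschitz constant of $\psi_{\alpha_t}$ on $\mathcal B(9\epsilon_t)$ for $t\ge t_0$, and on $\mathbb R^m$ for $t<t_0$. Since $\sum_{t\le\ell^2}\epsilon_t^{1/6}\le C$,
$$\chi_s\cdots\chi_{t-1}\le Cq^{t-s},\qquad\|e^t\|\le C\sqrt n\,q^t\qquad(s\le t\le\ell^2).\tag{4}$$

### B.2 Following one coordinate

Let $B_t=\{j:\operatorname{sign}z_j^t\ne\operatorname{sign}z_j^*\}$ and $s_0=\lceil h^2\rceil$.

**Lemma B.2.** *W.h.p., every run of rate $q$, with steps that may depend on $(D,x)$, satisfies the following for $s_0\le t\le\bar T$. Each $j\in B_t$ has*
$$\Delta_j\le\ell^5q^t,\qquad|(M_{\alpha_{t-1}}e^{t-1})_j|\le\ell^5q^t .$$
*If moreover $j\notin S^*$, then $z_j^t$ has the sign of $p_j$. Finally, $|B_t|\le\ell^7nq^t$.*

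*Proof.* Fix $j$. Let $y^t$ be the run with the same steps in which coordinate $j$ is held at zero, and let $y^*=z^{[j]}$.

*Step 1: a bound uniform in the steps.* For deterministic steps, $y^t$ and $y^*$ are independent of $D_j$. The vector $y^t$ is $C^t\sqrt n$-Lipschitz in the steps. Take a grid of step sequences of length $\lceil\ell^2\rceil$, with mesh $\exp(-C\ell^2)$ and cardinality $\exp(C\ell^4)$. A Gaussian tail of order $\exp(-c\ell^6)$ and a union bound show that w.h.p., for all $j$, all steps and all $t\le\ell^2$,
$$|D_j^\top D(y^t-y^*)|\le\ell^3\|y^t-y^*\|/\sqrt n+n^{-3}.\tag{5}$$

As long as $\|y^t\|\le C\sqrt n$, the entry deleted at step $t$ has modulus $\alpha_t|\mathrm{ST}(D_j^\top(x-Dy^t),\lambda)|\le C\ell^3$, by (5) and Lemma A.3(iii). Hence $\|y^t-z^t\|\le C\ell^3$ for $t\le t_0$. Lemma A.4(i) and (Inv) then give $y^t\in\mathcal B(\epsilon_t)$ for $t_0\le t\le\bar T$. Also $y^*\in\mathcal B(n^{-1/4})$, by Lemmas A.3(iii) and A.4(i).

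Deleting an entry does not increase Lipschitz constants. So (4) gives $\|y^t-y^*\|\le C\sqrt n\,q^t$, and the left side of (5) is at most $C\ell^3q^t$ for $t\le\bar T$.

*Step 2: the linear response.* Let $S'=\operatorname{supp}y^*$. Define $v$ by $v_j=1$, $v_{S'}=-H_{S'}^{-1}D_{S'}^\top D_j$, and $v_i=0$ elsewhere. Then $Dv$ is the projection of $D_j$ on the orthogonal complement of the range of $D_{S'}$. By Lemma A.2, $\|v\|$ and $\|Dv\|$ lie in $[c,C]$.

Given the other atoms and $x$, the entries $v_i$ and $D_i^\top Dv$ with $i\ne j$ are centered Gaussians of variance at most $C/n$. So w.h.p., for all $j$,
$$|(M_\alpha v)_i|\le C\ell/\sqrt n\qquad(i\neq j,\ \alpha\in I).$$
Note also that $(M_\alpha v)_i=v_i$ on $S'$. Put $\theta=\xi_j/\|Dv\|^2$ and $\hat y^t=y^t+\theta v$. Then $\hat y^t\in\mathcal B(9\epsilon_t)$ for $t\ge t_0$.

*Step 3: the defect.* We bound $d=\psi_\alpha(\hat y^t)-\hat y^{t+1}$, where $\alpha=\alpha_t$. Its entry $j$ is
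$$d_j=\mathrm{ST}\big(\theta+\alpha D_j^\top(x-Dy^t)-\alpha\xi_j,\ \alpha\lambda\big)-\theta .$$
This expression vanishes if $y^t$ is replaced by $y^*$. So $|d_j|\le C\ell^3q^t$.

Let $u(z)=z+\alpha D^\top(x-Dz)$. For $i\ne j$,
$$d_i=\mathrm{ST}\big(u(y^t)_i+\theta(M_\alpha v)_i,\alpha\lambda\big)-\mathrm{ST}\big(u(y^t)_i,\alpha\lambda\big)-\theta v_i .$$
Its modulus is at most $C|\theta|\ell/\sqrt n$. It vanishes if $u(y^t)_i$, $u(\hat y^t)_i$ and $u(y^*)_i$ lie inside the same affine piece of $\mathrm{ST}$, because the slope of that piece is $1$ for $i\in S'$ and $0$ otherwise.

These three vectors are within $C\epsilon_t\sqrt n$ of $u(z^*)$, whose entry $i$ is at distance at least $c\Delta_i$ from the thresholds. By Lemma A.3(iv) with $\delta=\epsilon_t^{2/3}$ and Chebyshev's inequality, at most $C\ell^2\epsilon_t^{2/3}n$ entries of $d$ are nonzero. Therefore
$$\|d\|\le C\ell^3q^t+C|\theta|\ell^2\epsilon_t^{1/3}.$$

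*Step 4: conclusion.* We have $\|z^0-\hat y^0\|\le C\ell$. Summing the defects with (4),
$$\|z^t-\hat y^t\|\le C\ell^4q^t+C|\theta|\ell^3\epsilon_t^{1/3}.$$
For $t\ge s_0-1$, the last term is $o(|\theta|)$. Write
$$e^t=(z^t-\hat y^t)+\theta v+(y^t-y^*)+(y^*-z^*).$$
Using Step 1 and Lemma A.3(iii), we obtain
$$z_j^t=(1+o(1))\theta+O(\ell^4q^t),\qquad|e_j^t|+|D_j^\top De^t|\le C(\ell^4q^t+|\xi_j|).$$

If $j\in B_t\cap S^*$, the first estimate forces $|\xi_j|\le C\ell^4q^t$. Both claimed bounds follow.

If $j\in B_t\setminus S^*$, then $\xi_j=0$. With $\alpha=\alpha_{t-1}$, we have
$$z_j^t=\mathrm{ST}\big(\alpha p_j+(M_\alpha e^{t-1})_j,\,\alpha\lambda\big)\neq0,\qquad|(M_\alpha e^{t-1})_j|\le C\ell^4q^t=o(1).$$
So $\Delta_j\le C\ell^4q^t$, and $z_j^t$ has the sign of $p_j$. The bound on $|B_t|$ follows from Lemma A.3(iv). ∎

### B.3 End of the proofs

Consider a run of rate $q$. By Lemmas B.2 and A.3(iv), $B_t$ is empty for $(\ell+7h)/\log(1/q)\le t\le\bar T$. For $t\ge\bar T$, contraction gives $\|e^t\|\le Cn^{-3/2}$. This is much smaller than every margin, so $B_t$ stays empty. Thus $T^*\le(\ell+8h)/\log(1/q)$.

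The vector $M_{\alpha_t}(z^t-z^{t+1})/\alpha_t$ is a subgradient of $F$ at $z^{t+1}$. With (4), this gives $F(z^t)-F^*\le Cnq^{2t}$ for $t\le\ell^2$. Lemma B.1 now proves Proposition 3.1.

Since $\eta$ is arbitrary and $F(0)-F^*\ge cn$, Lemma B.1 also proves the two bounds of Theorem 4.1. The network needs only one fixed value of $\eta$, hence of $t_0$.

Convexity of $s\mapsto-\log(1-s)$ gives $\log(1/q_+)/\log(1/q_\infty)\ge L_\infty/\Lambda$. The comparison with OISTA then follows from Theorem 3.3 and Corollary 3.4. Finally, $\rho/\gamma\le\exp(-\kappa^2/2)$, so $\Lambda\le4+2\rho\log(\gamma/\rho)\le5+2\log\gamma$ for $\gamma\ge1$. ∎

## C Proof of Proposition 3.2

The step $1/L$ depends on all the atoms, which would break the conditioning arguments. We therefore study the run with constant step
$$\alpha=n^{-10}\lfloor n^{10}/L\rfloor ,$$
and transfer the result in Section C.6. This run has rate $q=1-\alpha\mu_n$, so Appendix B applies to it.

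Each new probabilistic estimate below is proved for a deterministic step in $[\alpha_{\min},1]$, as an implication that fails with probability at most $\exp(-c\ell^2)$. A union bound over the grid $n^{-10}\mathbb Z$ makes it valid for the random $\alpha$.

Set
$$V_t=\operatorname{span}(z^*,z^1,\dots,z^t),\qquad W_t=\operatorname{span}(r^*,r^0,\dots,r^t),\qquad W_{-1}=\mathbb Rr^* .$$

### C.1 The affine hull of the residuals

**Lemma C.1.** *W.h.p., the following hold.*

*(i) For $t\le\ell$, $\operatorname{dist}(r^t,W_{t-1})\ge c^{t+1}\sqrt n$.*

*(ii) The affine hull of $r^*,r^0,\dots,r^{\bar T}$ is at distance at least $c\sqrt n$ from the origin.*

*Proof.* We first show that $z^t$ has at least $c_1n$ nonzero entries for all $t\ge1$. Indeed,
$$F(z^t)\le F(z^1)\le F(0)-\tfrac\alpha2\|\mathrm{ST}(D^\top x,\lambda)\|^2\le F(0)-cn .$$
Hence $cn\le\langle D^\top x,z^t\rangle\le|\operatorname{supp}z^t|^{1/4}\|D^\top x\|_4\|z^t\|$. W.h.p. $\|D^\top x\|_4\le Cn^{1/4}$ and $\|z^t\|\le C\sqrt n$, which proves the claim.

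The remaining failure probabilities are exponentially small under $\mathbb P_0$, so Lemma A.1 transfers them. Under $\mathbb P_0$, reveal $D^\top r^0,Dz^1,D^\top r^1,\dots$ in this order, and use (F4).

(i) Let $a_t=\operatorname{dist}(r^t,W_{t-1})/\sqrt n$. The proof of Lemma A.2 shows that $a_0\ge c$. Given the past,
$$z^{t+1}=\mathrm{ST}(b+\alpha a_tP_{V_t}^\perp g,\ \alpha\lambda),$$
with $b$ known and $g$ standard Gaussian. If $z^{t+1}$ has support $U$ and signs $\sigma$, then
$$\operatorname{dist}(z^{t+1},V_t)\ge\operatorname{dist}\big(b_U-\alpha\lambda\sigma+\alpha a_tg_U,\ (V_t)_U\big).$$
Fix $(U,\sigma)$ with $|U|\ge c_1n$. By Anderson's inequality, the right side is below $\varepsilon\alpha a_t\sqrt n$ with probability at most $(C\varepsilon)^{c_1n/2}$. For a small constant $\varepsilon$, this allows a union bound over the $3^m$ pairs $(U,\sigma)$.

Next, $r^{t+1}$ is a known vector plus $\operatorname{dist}(z^{t+1},V_t)\,P_{W_t}^\perp g'/\sqrt n$, with $g'$ standard Gaussian. So $\operatorname{dist}(r^{t+1},W_t)\ge\operatorname{dist}(z^{t+1},V_t)/2$, except with probability $\exp(-cn)$. Thus $a_{t+1}\ge ca_t$.

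We record a consequence. The product of the singular values of $[r^*,r^0,\dots,r^t]/\sqrt n$ is at least $\exp(-C(t+1)^2)$, and each is at most $C\sqrt{t+2}$. Hence
$$\sigma_{\min}\big([r^*,r^0,\dots,r^t]\big)\ge\sqrt n\,\exp(-C(t+1)^2).\tag{6}$$

(ii) Fix a small $\delta$. By (Inv), there is a constant $t_1$ such that all $z^t$ with $t_1<t\le\bar T$ are supported in one set $U\supset S^*$ with $|U\setminus S^*|\le\delta n$. Put $V=V_{t_1}$ and $W=W_{t_1}$.

For each fixed such $U$, the space $P_V^\perp\mathbb R^U$ has dimension at most $k+\delta n$. By (F4), (F1) and a union bound over $U$,
$$\|P_W^\perp DP_V^\perp v\|\ge c\|P_V^\perp v\|\qquad\text{for all }v\in V+\mathbb R^U .$$
Every point of the affine hull has the form $x-Dv$ for such a $v$. Since $W$ contains $x$ and $DV$, we get $\|x-Dv\|\ge c\|P_V^\perp v\|$.

On the other hand, $x-DP_Vv$ is an affine combination of $r^*,r^0,\dots,r^{t_1}$. By (6), $\|x-Dv\|\ge c\sqrt n-C\|P_V^\perp v\|$. The two inequalities give (ii). ∎

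### C.2 First passages of unused atoms

Let $\nu=\mathcal N(0,\mathrm{Id}_n/n)$. Let $O_t$ be the union of the supports of $z^1,\dots,z^t$, and let
$$\mathcal K_t=\{g:|\langle g,r^s\rangle|\le\lambda\text{ for all }s<t\}.$$

**Lemma C.2.** *Fix a deterministic step and $t\le\ell^2$.*

*(i) Given $(x,O_t,D_{O_t})$, the residuals $r^0,\dots,r^t$ are known, and the other atoms are i.i.d. with law $\nu(\cdot\mid\mathcal K_t)$.*

*(ii) Let $\mathcal K\subset\mathcal K_t$ be determined by these residuals. Except with probability $\exp(-\ell^2)$, if $\nu(\mathcal K)\ge\ell^{10}/n$, then at least $cn\,\nu(\mathcal K)$ atoms outside $O_t$ lie in $\mathcal K$.*

*Both claims also hold with $O_t\cup S^*$ in place of $O_t$, with $r^*$ among the known residuals, and with the extra constraint $|\langle g,r^*\rangle|\le\lambda$ in $\mathcal K_t$. In this version, (ii) assumes $m-k\ge cn$.*

*Proof.* Run the algorithm on a sub-dictionary $D_O$. The event $O_t=O$ holds exactly when this run uses every atom of $O$ by time $t$, and every other atom satisfies the constraints given by its residuals. This proves (i). The version with $S^*$ follows in the same way from the optimality conditions.

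Let $N_s$ be the number of unused atoms at time $s$. By (i), $N_{s+1}$ is conditionally binomial with parameters $N_s$ and $\nu(\mathcal K_{s+1})/\nu(\mathcal K_s)$. The final count is conditionally binomial with parameters $N_t$ and $\nu(\mathcal K)/\nu(\mathcal K_t)$. A binomial variable with mean at least $\ell^9$ is at least $1-\ell^{-3}$ times its mean, except with probability $\exp(-\ell^3/2)$. Starting from $N_0\ge cn$, induction over the $t+1$ stages proves (ii). ∎

The condition $m-k\ge cn$ holds w.h.p., since $\rho<\gamma$.

**Lemma C.3.** *Let $u,u_1,\dots,u_N\in\mathbb R^n$, with $N\le\ell^2$, have norm at most $C\sqrt n$ and an affine hull at distance at least $c\sqrt n$ from the origin. Write $u-u_i=\sqrt n\,a_iv_i$, with $0<a\le a_i\le1$ and $\|v_i\|\le C$. Suppose that for some $\theta\in(0,1/2]$:*

- *a vector $y$ with $\|y\|\le1$ satisfies $\langle y,v_i\rangle\ge\theta$ for all $i$;*
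- *every $v_i$ is within $\theta/\ell$ of a subspace $E$ of dimension $d\ge1$.*

*Then there are constants $c',C'$ such that, with $\omega=c'a\theta$,*
$$\nu\big(\langle g,u\rangle\ge\lambda+\omega,\ \ |\langle g,u_i\rangle|\le\lambda-\omega\ \text{for all }i\big)\ge\omega\exp\big(-C'd\log(d/\theta)\big).$$

*Proof.* Let $\bar g=\sqrt n\,g$, and fix a small constant $\varepsilon$. Consider the two events
$$\|P_E(\bar g-\varepsilon y)\|\le\varepsilon^2\theta,\qquad\max_i|\langle\bar g,P_E^\perp v_i\rangle|\le\varepsilon^2\theta .$$
They are independent, with probabilities at least $(c\theta/\sqrt d)^d$ and $1/2$. On their intersection, $\langle\bar g,v_i\rangle\in[\varepsilon\theta/2,\lambda]$ for all $i$. With $\omega=\varepsilon a\theta/6$, the event
$$\mathcal E=\{3\omega\le\langle g,u-u_i\rangle\le\lambda\text{ for all }i\}$$
therefore has probability at least $\pi=\exp(-Cd\log(d/\theta))$.

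Write $u=u_\parallel+u_\perp$, where $u_\parallel$ is the projection of $u$ on the span of the $v_i$. Then $\|u_\perp\|\ge c\sqrt n$. On a part of $\mathcal E$ of probability at least $\pi/2$, we have $|\langle g,u_\parallel\rangle|\le C\sqrt{\log(4/\pi)}$.

The variable $\langle g,u_\perp\rangle$ is independent of this event and of $\langle g,u_\parallel\rangle$, and its variance lies in $[c,C]$. So $\langle g,u\rangle\in[\lambda+\omega,\lambda+2\omega]$ with conditional probability at least $c\,\omega\pi^C$. In that case $\langle g,u_i\rangle\in[\omega,\lambda-\omega]$ for all $i$. ∎

### C.3 Early iterations

Let $s_1=\lceil h^6\rceil$ and $t\le2s_1$. Apply Lemma C.3 to $u=r^t$ and the list $r^*,r^0,\dots,r^{t-1}$, with $a_i=1$ and $d\le t+1$. Take for $y$ the unit vector along $P^\perp_{W_{t-1}}r^t$. Lemma C.1 gives the condition on the affine hull and the value $\theta=c^{t+1}$.

By Lemma C.2, at least $n\exp(-C(t+1)^2)$ atoms $j\notin S^*$ satisfy
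$$|D_j^\top r^s|\le\lambda-\omega_t\ \ (s<t),\qquad D_j^\top r^t\ge\lambda+\omega_t,\qquad\omega_t=\exp(-C(t+1)).\tag{7}$$

### C.4 The residuals converge from one side

Write $M=M_\alpha$, and let $P$ restrict a vector to $S^*$. Comparing $z^{t+1}=\psi_\alpha(z^t)$ with $z^*=\psi_\alpha(z^*)$ gives
$$e^{t+1}=PMe^t+f^t,\qquad\operatorname{supp}f^t\subset B_{t+1},\qquad|f_j^t|\le|(Me^t)_j| .\tag{8}$$

**Lemma C.4.** *W.h.p., there is $y\in\mathbb R^n$ with $\|y\|\le\sqrt n$ such that*
$$\langle y,w^s\rangle\ge n\exp(-2h^5)\,q^s\qquad(0\le s\le\bar T),$$
$$\langle y,w^s-w^t\rangle\ge c\,n\exp(-2h^5)\,q^s\qquad(s<t,\ \ 2s_1\le t\le\bar T).$$

*Proof.* We build a linear form that sees only the atoms outside $S^*$ that first enter after time $s_0$. Their coefficients keep a fixed sign, so their effects cannot cancel.

*Step 1: the subspaces.* Set
$$O=S^*\cup O_{s_0},\qquad W=W_{s_0},\qquad B=\{j:\Delta_j\le\ell^{-12}\},\qquad J=B\setminus O .$$
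By Lemmas A.3(iv) and B.2, $|B|\le Cn\ell^{-10}$ and $B_t\subset B$ for $s_0\le t\le\bar T$.

Condition on $x$, $O$, $D_O$ and the vectors $P_WD_j$ for $j\notin O$. This determines $B$, $J$ and the signs $\sigma_j=\operatorname{sign}p_j$. By Lemma C.2(i), the vectors $P_W^\perp D_j$, $j\in J$, are i.i.d. $\mathcal N(0,P_W^\perp/n)$.

Let $K=\mathrm{Id}_n-\alpha AA^\top$. Let $X_0$ be the kernel of $AA^\top$, and let $X_1$ be its spectral subspace for $[\mu_n,\mu_n+\ell^{-2}]$. For $i\in\{0,1\}$, define
$$Y_i=\{v\in X_i:\ K^av\perp W+\operatorname{range}(D_{B\cap O})\ \text{ for }0\le a\le\bar T\}.$$
By Lemma A.2(ii), $d_i=\dim Y_i\ge n/\ell^4$. Put
$$y_i=\frac n{d_i}P_{Y_i}\sum_{j\in J}\sigma_jD_j .$$
Except with probability $\exp(-c\ell^2)$, we have $\|y_i\|^2\le2n|J|/d_i\le Cn\ell^{-6}$ and, uniformly over $j\in J$ and $a\le\bar T$,
$$\sigma_j\langle y_0,D_j\rangle=1+o(1),\qquad\sigma_j\langle K^ay_1,D_j\rangle=(1+o(1))\,q^a.\tag{9}$$

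To check the second estimate, note that $K^aP_{Y_1}=P_W^\perp K^aP_{Y_1}P_W^\perp$. The term of $y_1$ that comes from atom $j$ contributes a Gaussian quadratic form. Its mean is $\operatorname{tr}(K^aP_{Y_1})/d_1=(1+O(1/\ell))q^a$, and its fluctuation is $O(q^a\ell/\sqrt{d_1})$ by the Hanson–Wright inequality. Given the other atoms, the remaining terms contribute a centered Gaussian with standard deviation at most $Cq^a\ell^{-3}$. The first estimate is proved in the same way, since $K$ is the identity on $X_0$.

*Step 2: the dynamics.* Split $w^t=b^t+o^t$, where $b^t=DPe^t$ and $o^t=D(\mathrm{Id}-P)z^t$. By (8),
$$b^{t+1}=Kb^t+(K-\mathrm{Id})o^t+DPf^t .$$
For $t\ge s_0$, the vectors $DPf^t$ and $o^t-D_Jz_J^t$ lie in the range of $D_{B\cap O}$. Also $b^{s_0}=w^{s_0}-o^{s_0}$ lies in $W+\operatorname{range}(D_{B\cap O})$. So for $v\in Y_i$ and $s_0\le t\le\bar T$,
$$\langle v,w^t\rangle=\langle v,D_Jz_J^t\rangle+\sum_{s=s_0}^{t-1}\big\langle(K^{t-s}-K^{t-1-s})v,\ D_Jz_J^s\big\rangle .$$

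Let $Z_s=\|z_J^s\|_1$. By Lemma B.2, a nonzero $z_j^s$ with $j\in J$ has sign $\sigma_j$. Using (9), the vector $\bar y=2y_0-y_1$ satisfies
$$\langle\bar y,w^t\rangle=(1+o(1))\Big(Z_t+(1-q)\sum_{s_0<s<t}q^{t-1-s}Z_s\Big)\qquad(s_0<t\le\bar T).\tag{10}$$
For $t\le s_0$, we have $\langle\bar y,w^t\rangle=0$, because $w^t\in W$.

*Step 3: sizes.* The atoms given by (7) at time $s_0$ lie in $B_{s_0+1}\setminus O\subset J$. So $Z_{s_0+1}\ge n\exp(-Ch^4)$. By (10),
$$\langle\bar y,w^t\rangle\ge n\exp(-h^5)\,q^t\qquad(s_0<t\le\bar T).$$
Lemma B.2 also gives $Z_s\le\ell^{12}nq^{2s}$. In (10), the terms with index at least $s_1$ are therefore negligible. So there is $\Theta\ge n\exp(-h^5)$, independent of $t$, such that
$$\langle\bar y,w^t\rangle=(1+o(1))\,\Theta q^t\qquad(s_1\le t\le\bar T).$$

By (6), there is $y'$ with $\langle y',r^*\rangle=n$, $\langle y',r^s\rangle=0$ for $s\le s_0$, and $\|y'\|\le\sqrt n\exp(Ch^4)$. Set $y=\bar y+\exp(-2h^5)\,y'$. Then $\|y\|\le\sqrt n$. For $s\le s_0$, we have $\langle y,w^s\rangle=n\exp(-2h^5)$. For $s>s_0$, (4) shows that adding $y'$ changes $\langle\bar y,w^s\rangle$ by a factor $1+o(1)$. This proves the first inequality.

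For the second, suppose first that $s\ge s_1$. Then
$$\langle y,w^s-w^t\rangle=(1+o(1))\Theta q^s-(1+o(1))\Theta q^t\ge c\,\Theta q^s .$$
If $s<s_1$, then $|\langle y,w^t\rangle|\le Cnq^t\le Cnq^{s_1}q^s$, which is negligible compared with $\langle y,w^s\rangle$. ∎

### C.5 The secants have low numerical rank

**Lemma C.5.** *W.h.p., there is a subspace of dimension at most $Ch^7$ that is within $\exp(-ch^6)$ of $w^s/(\sqrt n\,q^s)$ for all $s\le\bar T$.*

*Proof.* Put $w^0,\dots,w^{s_1+1}$ in the subspace. Let $Q=PMP$ and $u=PMe^{s_1}$. On $\mathbb R^{S^*}$, the matrix $Q$ is positive definite, since $L_{S^*}\le\Lambda+o(1)<L$. By Lemma A.2, $\|Q\|\le q+Cn^{-1/6}$.

Lemma B.2 and (8) give $\|f^i\|\le\ell^9\sqrt n\,q^{3i/2}$ for $i\ge s_1$. Iterating (8), for $s=s_1+1+a\le\bar T$,
$$\|e^s-Q^au\|\le C\ell^9\sqrt n\,q^sq^{s_1/2}.$$

Write the eigenvalues of $Q/\|Q\|$ on $\mathbb R^{S^*}$ as $\exp(-\zeta)$ with $\zeta\ge0$. For $N\le a\le2N$,
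$$\exp(-a\zeta)=\sum_{i\ge0}\Big(1-\frac a{2N}\Big)^i\,\frac{(2N\zeta)^i\exp(-2N\zeta)}{i!}.$$
The terms with $i\ge s_1$ sum to at most $2^{-s_1}$. So all vectors $Q^au$ with $N\le a\le2N$ are within $2^{-s_1}\|Q\|^a\|u\|\le C2^{-s_1}\sqrt n\,q^s$ of one space of dimension at most $s_1$. There are $O(h)$ dyadic blocks of values of $a$. Add the images of these spaces under $D$. ∎

### C.6 End of the proof

Let $2s_1\le t\le(\ell-h^{13})/\log(1/q_n)$. Apply Lemma C.3 with $u=r^t$, $u_s=r^s$ and $a_s=q^s$ for $s<t$. Then
$$v_s=\frac{w^s-w^t}{\sqrt n\,q^s},$$
and these vectors are bounded by (4). Lemma C.1(ii) gives the condition on the affine hull. Lemma C.4 gives $\theta=c\exp(-2h^5)$. The subspace of Lemma C.5, enlarged by $w^t$, gives $d\le Ch^7$. We obtain
$$\nu\big(\langle g,r^t\rangle\ge\lambda+n^{-3},\ \ |\langle g,r^s\rangle|\le\lambda-n^{-3}\text{ for all }s<t\big)\ge q^t\exp(-Ch^{12})\ge\ell^{10}/n .$$
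This set is determined by $r^0,\dots,r^t$. By Lemma C.2, it contains an atom of $D$. For $t\le2s_1$, the same conclusion follows from (7).

It remains to pass from $\alpha$ to $1/L$. The map $\psi_\alpha$ is nonexpansive. On vectors of norm $O(\sqrt n)$, it is $C\sqrt n$-Lipschitz in $\alpha$. So the two runs differ by at most $Ct\sqrt n\,n^{-10}\le n^{-9}$ for $t\le\bar T$. The margin $n^{-3}$ absorbs this error, and the atom found above first enters the support of ISTA at time $t+1$. This proves (i).

Finally, Lemma C.4 gives $\|w^t\|\ge\sqrt n\exp(-2h^5)\,q^t$ for $t\le\bar T$, with $q\ge q_n$. This bound is much larger than $n^{-9}$, so it transfers to ISTA up to a factor $1/2$. Since $F(z^t)-F^*\ge\frac12\|w^t\|^2$, (ii) follows. ∎
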